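# A note on the exact cost of conditional PAC reasoning with a white-box expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation can be saved under a conditional (pointwise) PAC guarantee when the calibration algorithm may read the expert's code and weights. Skipping the expert at random saves a fraction $\alpha$ of its cost. We prove that polynomial-time calibration cannot save more in the worst case, even on experts that agree with the fast model on every input, if and only if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The result covers every composite program that adds to the expert a number of bits polynomial in its running time. If the two models may disagree with exponentially small probability, the bound holds unconditionally, for unlimited calibration. For guarantees on all sets of mass at least $\delta$, the calibration cost $1/\delta$ of plain sampling has the optimal exponent exactly when circuit satisfiability requires exhaustive search.

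## 1 Introduction

Reasoning models often spend a long computation on inputs that a cheaper model answers equally well. Routing (Ong et al., 2025) tries to recover this waste. PAC reasoning (Zeng et al., 2025) does so with a marginal guarantee on the performance loss, and Huang et al. (2026) extend the guarantee to groups. The remaining question is whether computation can be saved while protecting each individual input.

Zeng (2025) argues that it cannot, by changing the labels near a test point in the manner of Barber et al. (2021). That argument treats the expert as unknown outside the calibration sample. In routing, however, the labels come from a program that the operator often owns. Once this program is known, the statistical obstacle disappears: the router that defers exactly where the two models disagree is pointwise valid. The revised note (Zeng and Jing, 2026) states its conclusion only at inputs where the fast model fails. The savings come from the other inputs, and whether they can be realized is a computational question.

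Hardness of program equivalence does not settle it. A router sees the test input, may spend a large part of the expert's budget on it, and need only clear slightly more inputs than a coin would. The closest result we know is due to Ball et al. (2025). Using time-lock puzzles, they construct harmful models that defeat black-box prompt filters running polynomially faster than the model. Goldwasser et al. (2022) and Christiano et al. (2024) give cryptographic barriers to backdoor detection. Impagliazzo et al. (2017) relate the value of reading a circuit to satisfiability algorithms.

This note finds the exact worst-case saving, which is $\alpha$. Compared with Ball et al. (2025), the algorithm has white-box access, the expert never differs from the fast model, the constant is sharp, and the complexity assumption is necessary as well as sufficient. Unlike them, we do not construct a generator of adversarial prompts.

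The proof applies the calibration algorithm repeatedly to its own output. A conditional guarantee preserves a fraction $1-\alpha$ of the expert's rare discoveries. A cost below that fraction therefore raises the number of discoveries per unit of work, and iteration raises it beyond what is possible. Self-application combined with hashing is an idea of Paturi and Pudlák (2010). Our bound on the discovery rate uses presampling (Unruh, 2007; Coretti et al., 2018), in the multi-instance form found in Chung et al. (2020).

## 2 Preliminaries

### 2.1 A white-box system

Inputs and outputs lie in $\{0,1\}^m$, and all statements concern large $m$. We fix any polynomial-time fast model $\tilde f$. We also fix any input distribution $P=P_m$ that a polynomial-time sampler $S$ generates from uniform bits. In place of non-atomicity, we assume that for some $\nu\in(0,1]$,
$$\mu:=\max_x P(x)\le 2^{-m^\nu}.$$

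Models are deterministic programs. The size $|f|$ counts the bits of code and stored data, including weights. Cost means total work, not latency. One may take random-access programs with logarithmic cost and a timer. We use only the following properties.

- **Execution.** A run of cost $t$ reads at most $t$ stored bits. After polynomial-time loading, it can be simulated in time $(t+m)\,\mathrm{polylog}(t+m+|f|)$. Polynomial-time algorithms can be implemented at polynomial cost. Fetching a stored entry has cost polynomial in the lengths of the entry and its address.
- **Composition.** Programs can be linked without changing their behavior or cost, and shared parts are stored once. A program may call another under a cost limit. It pays the cost incurred, up to the limit. The extra cost and code for a call are polynomial in $m$ and in the logarithms of the limit and the size.

An *expert* is a pair $(f,T)$, where $T\ge m$ and $f$ has cost at most $T$ on every input. Write
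$$E(f)=\{x:f(x)\ne\tilde f(x)\},\qquad e(f)=P(E(f)).$$
The expert is *redundant* if $E(f)=\emptyset$.

A calibration algorithm $\mathcal A$ receives $m$, $T$ and the full description of $f$, and outputs a random program $\hat f$. It may depend on $S$ and $\tilde f$, so it can generate and label its own calibration data. Its deployment cost is
$$C_{\mathcal A}(f,T)=\mathbb E\,\mathrm{cost}(\hat f,X),$$
where $X\sim P$ is independent of $\hat f$. Polynomial time means time polynomial in $m+T+|f|$.

We say that $\mathcal A$ has *overhead* $b$ if $\hat f$ consists of $f$, which it may call or read, and at most $T^b$ further bits. These bits may describe routers, cascades, early exits, caches or distilled models.

### 2.2 PAC efficiency

We use the 0–1 loss with tolerance $\epsilon<1$, so the tolerance is exceeded exactly when $\hat f(x)\neq f(x)$. Fix a rational $\alpha\in(0,1)$.

**Definition 1** (Conditional PAC efficiency, after Zeng (2025)). The algorithm $\mathcal A$ is *conditionally PAC* if, for every expert and every $x$ with $P(x)>0$,
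$$\mathbb P\big(\hat f(x)\ne f(x)\big)\le\alpha.$$

**Definition 2** ($\delta$-conditional PAC efficiency, after Barber et al. (2021)). An algorithm with an additional input $\delta$ is *$\delta$-conditionally PAC* if, for every $\delta\in(0,1)$, every expert and every set $B$ with $P(B)\ge\delta$,
$$\mathbb P\big(\hat f(X)\ne f(X)\mid X\in B\big)\le\alpha.$$

Each definition has a baseline that ignores the weights. The *coin* outputs $\tilde f$ with probability $\alpha$ and $f$ otherwise. It is conditionally PAC, and costs at most $(1-\alpha+o(1))T$ when the fast model costs $o(T)$.

*Sampling* draws $n=\lceil 1/(\alpha\delta)\rceil$ inputs. It outputs $\tilde f$ if the models agree on all of them, and $f$ otherwise. It is $\delta$-conditionally PAC because $(1-e(f))^n e(f)/\delta\le 1/(n\delta)\le\alpha$. We ask whether reading the weights improves either baseline.

## 3 The exact cost of conditional PAC efficiency

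**Theorem 3** (Optimality of the coin). *Fix $\gamma>0$, an integer $b\ge1$ and any sufficiently large integer $a$. There is a constant $c$ for which the following holds. Call an expert moderate if $m^a\le T\le m^c$ and $|f|\le m^c$. Let $\mathcal A$ be conditionally PAC with overhead $b$.*

1. *For every large $m$, some moderate expert with $e(f)\le 2^{-m^{\nu/3}}$ satisfies*
$$C_{\mathcal A}(f,T)\ge(1-\alpha-\gamma)T.\tag{1}$$
*No bound on the time or data used by $\mathcal A$ is needed.*
2. *If $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and $\mathcal A$ runs in polynomial time, then for infinitely many $m$ some moderate redundant expert satisfies (1).*

*Conversely, if $\mathsf{NP}\subseteq\mathsf{BPP}$, some polynomial-time conditionally PAC algorithm always outputs $f$ or $\tilde f$, and outputs $\tilde f$ on every redundant expert.*

**Remark 4.** The coin matches (1), so the constant $1-\alpha$ is exact. In part 2, using the fast model everywhere would lose nothing and would cost $o(T)$. Almost the whole cost in (1) is paid for the guarantee.

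*Proof of Theorem 3.* Put $q=1-\alpha$. Choose a rational $\eta>0$ with $20\eta<\min\{\gamma,q\}$. Choose an integer $L\ge20/\eta^5$ such that $(q-8\eta)L$ is an integer. Then
$$\frac{q-4\eta}{q-8\eta}\ge1+4\eta,\qquad(1+4\eta)(1-\eta)\ge1+2\eta.\tag{2}$$

A *hash* is a uniformly random affine map over $\mathbb F_2$. Its values at two distinct points are independent and uniform. All hashes below are drawn independently.

The following operations are *routine*: running $S$ or $\tilde f$, hashing, making at most $m$ table lookups, evaluating a formula of length at most $m$, and setting up a call. We take $a$ so large that $O(\log m)$ routine operations need $O(m^{a-1})$ cost and code.

**Step 1: truncation and testing.** Given an expert with $T\ge m^a$, let $\bar f$ run $\hat f$ under the limit $T/\eta$ and call $f$ if the limit is reached. Then $\bar f$ is correct whenever $\hat f$ is, and it always costs at most $3T/\eta$. By Markov's inequality, its mean cost $\bar C$ is at most $(1+\eta)C_{\mathcal A}(f,T)+o(T)$. Hence
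$$\text{if (1) fails, then }\ \bar C\le(q-18\eta)T.\tag{3}$$
Call the expert *costly* if $\bar C>(q-16\eta)T$. Costly experts satisfy (1).

The *cost test* averages the cost over $m$ independent draws of $(\bar f,X)$, and fires if the average exceeds $(q-17\eta)T$. By Hoeffding's inequality, it fires with probability $1-e^{-\Omega(m)}$ on a costly expert, and with probability $e^{-\Omega(m)}$ when (1) fails.

**Step 2: batches.** A *batch* for $(f,T)$ consists of independent truncated calibrations $\bar f_1,\dots,\bar f_L$ and hashes $h_1,\dots,h_L$ into the input space of $S$. On input $x$, it computes
$$x_i=S(h_i(x)),\qquad y_i=\bar f_i(x_i),\qquad i=1,\dots,L.$$
The $L$ calls share the cost limit $(q-12\eta)LT$. If the limit is reached, the batch returns nothing. Otherwise it returns the pairs $(x_i,y_i)$. It *catches* $x$ if it returns a pair with $x_i\in E(f)$ and $y_i=f(x_i)$.

**Step 3: a chain of experts.** Let $T_0=m^a$ and $T_{j+1}=(q-8\eta)LT_j$. Let $D$ be the least integer with $(1+2\eta)^D\ge32T_0$, so that $D=O(\log m)$. Put
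$$n=\lfloor m^{\nu/2}\rfloor,\quad k=L^D,\quad s=(D+1)(L+1)T_D^b,\quad Q=(s+1)(T_D+kn).$$
Let $N$ be the least power of two with $N\ge\max\{16Q,2nk^3\}$. All these numbers are polynomially bounded in $m$. In particular, for large $m$,
$$(D+1)\mu\le N^{-n}.\tag{4}$$

Let $\varphi$ be a formula of length at most $m$ in $n$ variables. Suppose that the fraction $u$ of assignments satisfying it is at most $2^{-n/2}$. Draw an $n\times N$ table $F$ of independent uniform cells in $\{0,1\}^n$, and a hash $h_0:\{0,1\}^m\to[N]^n$. Define
$$v(x)=\bigoplus_{l=1}^nF[l,h_0(x)_l],$$
and call $x$ *marked* if $v(x)$ satisfies $\varphi$.

For $1\le j\le D$, level $j$ will use hashes $h_{j,1},\dots,h_{j,L}$. A *path* $(i_j,\dots,i_1)\in[L]^j$ leads from $x$ to the *leaf* obtained by applying $S\circ h_{j,i_j}$ first and $S\circ h_{1,i_1}$ last. To *report* a short string on input $x$ means to output it padded to $m$ bits, with last bit different from that of $\tilde f(x)$.

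The expert $f_0$ reports the empty path if $x$ is marked, and otherwise outputs $\tilde f(x)$. The expert $f_{j+1}$ runs a freshly drawn batch for $(f_j,T_j)$, with hashes $h_{j+1,i}$. It reads each returned $y_i$ as a path $\iota\in[L]^j$ and checks whether $(i,\iota)$ leads from $x$ to a marked leaf. It reports the first path that passes the check. If there is none, it outputs $\tilde f(x)$.

All work outside the limited calls is routine, so each $(f_j,T_j)$ is an expert. Each $f_j$ consists of $F$ and at most $s$ further bits, so it is moderate for a suitable $c$. By construction:

- On $E(f_j)$, the expert $f_j$ outputs a path to a marked leaf. In particular, every $f_j$ is redundant if $\varphi$ is unsatisfiable.
- The set $E(f_{j+1})$ contains every input caught by its batch.

**Step 4: a satisfiable formula forces a costly expert.** Suppose $u\ge2^{-n}$, and put
$$p_j=\big((q-4\eta)L\big)^j\,u/2.$$
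Each $v(x)$ is uniform, and $v(x),v(x')$ are independent given $h_0(x)\ne h_0(x')$. Thus $e(f_0)$ has mean $u$ and variance at most $u(\mu+N^{-n})$. By Chebyshev's inequality, $e(f_0)\ge p_0$ with probability at least $1/2$.

Since $2^{-n-1}\le p_j\le k2^{-n/2}$, Lemma 8 applies at every level. Given the construction so far, if $f_j$ is not costly and $e(f_j)\ge p_j$, then $e(f_{j+1})\ge p_{j+1}$ with probability at least $1-\eta$. By induction,
$$\mathbb P\big(\text{some }f_j\text{ is costly, or }e(f_D)\ge p_D\big)\ge\tfrac12(1-\eta)^D.\tag{5}$$

On the other hand, Lemma 9 gives $\mathbb E\,e(f_D)\le2(T_D+3)u\le4T_Du$. By Markov's inequality, (2) and the choice of $D$,
$$\mathbb P\big(e(f_D)\ge p_D\big)\le\frac{4T_Du}{p_D}\le8T_0(1+4\eta)^{-D}\le\tfrac14(1-\eta)^D.$$
Subtracting from (5), we obtain
$$\mathbb P(\text{some }f_j\text{ is costly})\ge\tfrac14(1-\eta)^D\ge m^{-O(1)}.\tag{6}$$

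**Step 5: conclusions.** For part 1, let $\varphi$ have exactly one satisfying assignment. Each leaf is marked with probability $2^{-n}$, so $\mathbb E\,e(f_j)\le k2^{-n}$. The probability that some $e(f_j)$ exceeds $2^{-n/2}$ is therefore at most $(D+1)k2^{-n/2}$. This is smaller than the bound in (6). Hence some costly expert has $e(f_j)\le2^{-n/2}\le2^{-m^{\nu/3}}$.

For part 2, suppose that for all large $m$, (1) fails on every moderate redundant expert. We show how to decide satisfiability of a formula of length $\ell$. Take the least $m$ with $n\ge2\ell$. Pad the formula to $n$ variables, forcing the new variables to zero, so that $u\le2^{-n/2}$. Build $\lceil16(1-\eta)^{-D}\rceil$ independent chains and apply the cost test to every expert in them. Answer "satisfiable" exactly when some test fires. This takes polynomial time.

If the formula is unsatisfiable, all the experts are redundant, and the probability that any test fires is $o(1)$. If it is satisfiable, (6) shows that some test fires with probability at least $1-e^{-2}$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$.

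For the converse, $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{NP}=\mathsf{RP}$ (Ko, 1982). With $T$ written in unary, the statement $E(f)\ne\emptyset$ is in $\mathsf{NP}$. Test it with one-sided error at most $\alpha$. Output $f$ if the test accepts and $\tilde f$ otherwise. $\square$

We next recover the almost-everywhere conclusion sought by Zeng (2025). A *router* is a composite that computes a bit $g(x)$, then runs $\tilde f$ if $g(x)=0$ and $f$ otherwise.

**Corollary 5** (Cheap routers are trivial). *For every $\gamma\in(0,1)$ there is $\rho>0$ with the following property. Suppose that the algorithm in Theorem 3 outputs routers whose decision $g$ costs at most $\rho T$. Then parts 1 and 2 hold, for a suitable $c$, with (1) replaced by*
$$P\big\{x:\mathbb P(g(x)=0)>\alpha+\gamma\big\}\le\gamma.\tag{7}$$

*Proof.* Let $q=1-\alpha$ and $\theta=q\gamma/8$, where we may assume that $\gamma$ is rational. Choose $M$ with $e^{-M\gamma^2/2}\le\theta$, and set $\rho=\theta/M$. Define $\mathcal A'$ by drawing $M$ independent routers and a coin with heads probability $\alpha$. Its composite uses the fast model if the coin shows heads, or if more than $(\alpha+\gamma/2)M$ of the routers choose it.

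By Hoeffding's inequality, $\mathcal A'$ is conditionally PAC at level $\alpha+\theta$. It has overhead $b+1$. Theorem 3, with slack $4\theta$, gives experts on which $C_{\mathcal A'}\ge(q-5\theta)T$.

If such an expert violated (7), then $\mathcal A'$ would defer with probability at most $q(1-\gamma(1-\theta))\le q-7\theta$. Its cost would be at most $(q-6\theta+o(1))T$, a contradiction. $\square$

The experts in Theorem 3 store many more bits than they read. Our second theorem treats the opposite regime, in which a small model thinks for a long time and the composite may be larger than the expert. It also gives the price of Definition 2.

We say that $\mathcal A$ *beats sampling* if, for some constants $\kappa\in(0,1)$ and $K,b\ge1$, it runs in time $\delta^{-(1-\kappa)}(m+T+|f|)^{O(1)}$ and outputs a program of size at most $K(|f|+m^b)$. This program need not contain $f$. Consider the following hypothesis.

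**(H)** For no $\kappa>0$ can a bounded-error randomized algorithm decide satisfiability of general $n$-input circuits $\varphi$ in time $2^{(1-\kappa)n}|\varphi|^{O(1)}$.

**Theorem 6** (Optimality of sampling). *Assume (H). Let $\mathcal A$ be $\delta$-conditionally PAC and beat sampling, and let $\gamma>0$. There is $b'$ such that, for every sufficiently large integer $a$, there is $d$ with the following property. For infinitely many $m$, some redundant expert with $|f|\le m^{b'}$ and $m^a\le T\le m^{a+1}$ satisfies (1) at $\delta=m^{-d}$.*

*Conversely, if (H) fails, some $\delta$-conditionally PAC algorithm beats sampling and outputs $\tilde f$ on every redundant expert.*

**Remark 7.** The exponential time hypothesis for bounded-width CNF formulas was recently refuted (OpenAI, 2026; Mazor and Pass, 2026). To our knowledge, (H), which concerns general circuits, remains open. Theorem 6 is an equivalence, and Theorem 3 does not use (H).

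*Proof of Theorem 6.* Keep $q,\eta,L$ and Steps 1 and 2 above. Choose $b'\ge b+1$ so that the routine code of one level has at most $Z=m^{b'-1}$ bits for large $m$. This choice does not depend on $a$ or $d$. Fix $a$, and an integer $d\ge a+1$ to be specified. Suppose that for all large $m$, (1) fails on every redundant expert in the stated range. We refute (H).

Given a circuit $\varphi$, pad its number of inputs $n$ to a multiple of $d$. Set $m=2^{n/d}$ and $\delta=2^{-n}$. Let $\tau=|\varphi|^{O(1)}$ be at least $|\varphi|$ and at least twice the cost of testing one assignment in a loop. If $\tau>\sqrt m$, exhaustive search takes time $|\varphi|^{O(1)}$. We therefore assume $\tau\le\sqrt m$.

The expert $f_0$ hashes $x$ to an assignment $w$ and tests $w+1,\dots,w+m^a$ modulo $2^n$. It reports a satisfying assignment if it finds one, and otherwise outputs $\tilde f(x)$. The expert $f_{j+1}$ runs a batch for $(f_j,T_j)$. It reports a satisfying assignment if some returned $y_i$ begins with one, and otherwise outputs $\tilde f(x)$. The parameters are now
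$$T_j=\big((q-8\eta)L\big)^j\tau m^a,\qquad p_j=\big((q-4\eta)L\big)^jm^a2^{-n-1}.$$
Let $\Lambda=2(LK+1)$, and stop at level $D=\lfloor\log m/(2\log\Lambda)\rfloor$. Since $|f_0|\le Z$ and
$$|f_{j+1}|\le(LK+1)(|f_j|+Z),$$
we have $|f_j|\le\Lambda^jZ\le m^{b'}$. Also $m^a\le T_j\le m^{a+1}$ and $\delta\le p_j\le m^{-1/2}$.

A *trial* builds the chain, applies the cost test at each level, and runs $f_D$ on $\lceil1/p_D\rceil$ independent inputs. It accepts if a test fires or a satisfying assignment appears. If $\varphi$ is unsatisfiable, every $f_j$ is redundant, and a trial accepts with probability $e^{-\Omega(m)}$.

If $\varphi$ is satisfiable, $e(f_0)$ has mean at least $2p_0$ and variance at most $\mu$ times its mean. Hence $e(f_0)\ge p_0$ with probability at least $1/2$, and Lemma 8 gives (5) as before. A trial then accepts with probability at least $\frac14(1-\eta)^D$. Thus $\lceil8(1-\eta)^{-D}\rceil$ trials decide satisfiability.

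Up to factors polynomial in $n$, the final runs of $f_D$ take total time
$$(1-\eta)^{-D}\,T_D/p_D\le2\tau\,2^n(1+2\eta)^{-D}.$$
This is an exponential saving, because $D=\Omega(n)$. All other work takes time $O(2^{(1-\kappa)n}m^{c'})$, where $c'$ does not depend on $d$. Taking $d\ge2c'/\kappa$ makes this $O(2^{(1-\kappa/2)n})$, contradicting (H).

Conversely, suppose that (H) fails. Let $n=\lceil\log_2(2/(\alpha\delta))\rceil$, and draw a hash $h$ from $\{0,1\}^n$ to the input space of $S$. Build a polynomial-size circuit for
$$w\mapsto\mathbf 1\{S(h(w))\in E(f)\}.$$
Use the fast satisfiability algorithm, with repetition and self-reduction, to search for a satisfying assignment with miss probability at most $\alpha/2$. Output $f$ if one is found and verified, and $\tilde f$ otherwise. This algorithm beats sampling and outputs $\tilde f$ on every redundant expert.

If $e(f)=0$, validity is immediate. Otherwise, Chebyshev's inequality shows that the circuit is unsatisfiable with probability at most $1/(2^ne(f))$. The conditional error on any set of mass at least $\delta$ is then at most
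$$\Big(\frac1{2^ne(f)}+\frac\alpha2\Big)\min\Big\{1,\frac{e(f)}\delta\Big\}\le\alpha.\qquad\square$$

## 4 Conclusion

Knowing the expert removes the statistical obstacle to conditional PAC reasoning, but a computational obstacle of exactly the same size remains. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, an efficient general method with polynomial overhead cannot promise to save more than a coin does, even when the fast model is always right.

The hard experts are built from the calibration algorithm itself, and we do not claim that trained language models resemble them. The results show that a pointwise guarantee with larger savings must rely on a structural property of the expert. Identifying such a property for trained models is open. So is the sharp constant for composites that may be polynomially larger than the expert.

## A Technical Lemmas

**Lemma 8** (Amplification). *Let $q,\eta,L$ be as in the proof of Theorem 3. Let $(f,T)$ be an expert of polynomial size and cost, with $T\ge m^a$, that is not costly. Suppose that*
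$$2\mu/\eta^3\le p\le\min\{e(f),\eta/(2L)\},$$
*and that $\mathbb P(\bar f(X)=f(X)\mid X\in B)\ge q$ whenever $P(B)\ge p$. Then, with probability at least $1-\eta$, a batch for $(f,T)$ catches a set of inputs of mass at least $(q-4\eta)Lp$.*

*Proof.* Since $\mu\le p$, there is $B\subseteq E(f)$ with $p\le P(B)\le2p$. Define
$$r_i=P\{x\in B:\bar f_i(x)=f(x)\},\qquad c_i=\mathbb E_X\,\mathrm{cost}(\bar f_i,X).$$
The pairs $(r_i,c_i)$ are independent. We have $r_i\in[0,P(B)]$ with mean at least $qP(B)$, and $c_i\in[0,3T/\eta]$ with mean at most $(q-16\eta)T$. By Chebyshev's inequality,
$$\sum_ir_i\ge(q-\eta)Lp,\qquad\sum_ic_i\le(q-15\eta)LT,$$
except with probability $1/(\eta^2L)+9/(\eta^4L)\le\eta/2$. Fix calibrations satisfying both bounds.

First run the calls on independent inputs $X_1,\dots,X_L\sim P$. Let $G_i$ be the event that:

- $X_i\in B$ and $\bar f_i(X_i)=f(X_i)$;
- no other $X_l$ lies in $B$, and the other calls cost at most $(q-14\eta)LT$ in total.

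These two conditions are independent. A union bound and Chebyshev's inequality give
$$\mathbb P(G_i)\ge r_i\Big(1-2Lp-\frac9{\eta^4L}\Big)\ge(1-2\eta)r_i.$$
On $G_i$, all the calls together cost at most $(q-14\eta)LT+3T/\eta\le(q-13\eta)LT$. Even with the call overhead, the limit is not reached.

The events $G_i$ are disjoint. Hence the $L$-tuples of sampler inputs that produce a catch form a set of density
$$\lambda\ge(1-2\eta)(q-\eta)Lp\ge(q-3\eta)Lp\ge p.$$
Now draw the hashes. The tuples $(h_1(x),\dots,h_L(x))$ are uniform and pairwise independent over $x$. The caught mass therefore has mean $\lambda$ and variance at most $\mu\lambda$. It falls below $(1-\eta)\lambda$ with probability at most $\mu/(\eta^2\lambda)\le\eta/2$. Finally, $(1-\eta)\lambda\ge(q-4\eta)Lp$. $\square$

**Lemma 9** (Discovery rate). *In Step 3 of the proof of Theorem 3, suppose $u\ge2^{-n}$. For a string $\sigma$ of at most $s$ bits, consider the program formed by $F$ and $\sigma$, stopped at cost $T_D$. Let $Z_\sigma$ be the mass of inputs on which it outputs a path in $[L]^D$ to a marked leaf. Then, for large $m$,*
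$$\mathbb E\max_\sigma Z_\sigma\le2(T_D+3)u,$$
*where the expectation is over $F$ and the hashes.*

*Proof.* First fix the hashes. For a path $\iota$, let $z_\iota(x)\in[N]^n$ be the address that $h_0$ assigns to its leaf. Let $\beta$ be the probability, over $X\sim P$, that two of the $k$ addresses $z_\iota(X)$ agree in some coordinate. With $X'$ an independent copy of $X$, put
$$\chi=\sum_\iota\mathbb P\big(z_\iota(X)=z_\iota(X')\big)^{1/2}.$$

Fix $\sigma$, and run its program on $s+1$ independent inputs in turn. After each run, reveal the cells it read and the cells of all $k$ leaves of its input. These cells determine whether the run succeeded. At most $Q$ cells are ever revealed. Given the history, the other cells are independent and uniform. We bound the conditional success probability on the next input $X$ by splitting into three cases.

*Case 1: some leaf has all its cells already revealed.* At most $Q^n$ addresses have this property. By the Cauchy–Schwarz inequality, this case has probability at most $Q^{n/2}\chi$.

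*Case 2: every leaf has an unrevealed cell, but two leaves share a cell.* Given such an $X$, each leaf is marked with probability $u$. This case contributes at most $\beta ku$.

*Case 3: every leaf has an unrevealed cell, and the leaves use disjoint cells.* Open a leaf, exposing all its cells, when the program first reads one of them or outputs its path. At most $T_D+1$ leaves are opened. Each is marked with probability $u$, given everything exposed before it. This case contributes at most $(T_D+1)u$.

Writing $\omega=Q^{n/2}\chi+\beta ku+(T_D+1)u$, we conclude that $\mathbb E_FZ_\sigma^{s+1}\le\omega^{s+1}$. There are fewer than $2^{s+1}$ strings $\sigma$, so
$$\mathbb E_F\max_\sigma Z_\sigma\le\Big(\sum_\sigma\mathbb E_FZ_\sigma^{s+1}\Big)^{1/(s+1)}\le2\omega.$$

It remains to average over the hashes. Follow two paths one level at a time. If the current points differ, or different hashes are applied to them, the next points are independent samples from $P$. They then coincide with probability at most $\mu$.

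Two distinct paths from one input therefore reach the same leaf with probability at most $D\mu$. One path followed from $X$ and from $X'$ does so with probability at most $(D+1)\mu$. Distinct leaves receive independent uniform addresses. By (4), the choice of $N$ and Jensen's inequality,
$$k\,\mathbb E\beta\le k^3(D\mu+n/N)\le1,$$
$$Q^{n/2}\,\mathbb E\chi\le\sqrt2\,k\,(Q/N)^{n/2}\le\sqrt2\,k\,4^{-n}\le u.$$
Hence $\mathbb E\,\omega\le(T_D+3)u$. $\square$
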